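# Exact Discovery of Polyhedral Landmarks from Black Box Models with Convex States

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanghi, Paritosh and Thomas [2005] found the axis-parallel landmarks of a black box model in polylogarithmic time, provided that the cells they separate are large. They left open polyhedral regions and arbitrarily close landmarks. We treat both at once for models whose $m$ qualitative states are convex. The input space is the grid $\{1,\dots,n\}^d$, with $d\ge3$ fixed, and only grid points may be queried. A state may be thin, empty or a single point.

Our randomized algorithm always recovers the state of every grid point. It makes $O(m^{\lfloor d/2\rfloor+1}\log^{d-1}n)$ expected queries, in expected time polynomial in $m$ and $\log n$. When the state is the index of the largest of $m$ affine functions, it makes $O(m^{\lceil d/2\rceil}\log^{d-1}n)$ expected queries. For $3\le m\le n^c$, where $c>0$ depends on $d$, we prove that the second bound is optimal, and that the first is optimal for odd $d$.

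## 1 Introduction

A qualitative model describes each quantity by its position among a few comparison points [Forbus, 1984]. Which comparisons matter depends on the task [Sachenbacher and Struss, 2001], and one would like to extract them from a numerical simulator without inspecting its code. Sanghi *et al.* [2005] formulated this as the Landmark Discovery problem. They used sampling and binary search to find the landmarks that separate large rectangular cells, and they proposed two further directions: general polyhedra, and landmarks that are few but arbitrarily close.

Both directions meet the same obstacle. The inputs have finite granularity, and an oblique boundary passes between grid points in an irregular pattern. Binary search locates it to within one grid step, which leaves many points undecided. A small state can also escape sampling altogether.

In this paper we show that convexity of the states overcomes this obstacle, and we determine the cost. For fixed $d\ge3$ and $3\le m\le n^c$, the worst-case expected number of queries for exact recovery is bounded as follows.

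| States | Upper bound | Lower bound |
|---|---|---|
| Largest of $m$ affine functions | $O(m^{\lceil d/2\rceil}\log^{d-1}n)$ | matching |
| Any $m$ convex states, $d$ odd | $O(m^{(d+1)/2}\log^{d-1}n)$ | matching |
| Any $m$ convex states, $d$ even | $O(m^{d/2+1}\log^{d-1}n)$ | $\Omega(m^{d/2}\log^{d-1}n)$ |

The lower bounds hold even for checking a proposed qualitative model against the black box. In the first two rows, discovering a model therefore has the same worst-case cost as checking one, up to a constant factor. The standard method, which conjectures a model, checks it and revises it, has a bound larger by a factor of $m^2\log n$.

Section 2 gives an example, and Section 3 fixes notation. Section 4 contains the algorithms, their analysis and the lower bound. Earlier work is reviewed in Section 5 and open questions in Section 6.

## 2 Polyhedral Landmarks in Black Box Models

Take the pipe flow example of Sanghi *et al.* The flow is laminar, transitional or turbulent according to the position of the Reynolds number $\mathrm{Re}=\rho VD/\mu$ relative to 2000 and 4000. Suppose that each input is measured to a fixed relative precision, so that its observable values form a geometric progression. Then $s=\log\mathrm{Re}$ is an affine function of the four grid indices.

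Such a boundary can make every value of an input an axis-parallel landmark. Yet two oblique comparisons describe the model completely. The flow regime tells us which of
$$0,\qquad s-\log2000,\qquad 2s-\log2000-\log4000$$
is largest. We want to recover such comparisons from the regime alone.

Nearest-prototype classifiers and multiclass linear classifiers also select the largest of several affine functions. More general convex states arise when a program branches on affine tests of its inputs and reports which path it took.

## 3 Definitions and Terminology

The input space is $X=\{1,\dots,n\}^d$, with $n\ge2$. Its members are *grid points*. The target distinctions form a known set $\tau=\{1,\dots,m\}$. A *query* to the model $f:X\to\tau$ returns $f(x)$ for one grid point $x$. The *states* are the sets $A_a=f^{-1}(a)$, which may be empty.

The model is *convex* if the convex hulls of its states are pairwise disjoint. This holds whenever each target distinction occupies a convex region of the underlying real input space. A *polyhedral landmark* for $a,b$ is an affine function that is positive on $A_a$ and negative on $A_b$. One such landmark for each pair determines $f$.

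The model is an *envelope model* if there are affine functions $\ell_1,\dots,\ell_m$ such that, at each grid point, $f(x)$ is the unique index maximizing $\ell_a(x)$. Ties broken by a fixed priority are covered by slightly changing the constant terms. Every envelope model is convex.

Throughout, $d\ge3$ is fixed, and hidden constants and degrees of polynomials depend only on $d$. Logarithms are binary, and $L=\lceil\log n\rceil$. In the upper bounds we assume that $n$ exceeds a suitable constant and that $m\le n^d$. Otherwise we can afford to query all of $X$.

We use four published tools.

**(T1) Triangulation.** In fixed dimension $e$, a rational polytope with $k$ facets can be triangulated in polynomial time, using only its vertices, into $O(k^{\lfloor e/2\rfloor})$ simplices [Clarkson, 1988; see also Chirkov and Zolotykh, 2016, Lemma 1].

**(T2) Small coefficients.** Given a rational affine function on $\mathbb R^d$, one can find in polynomial time another with integer coefficients of magnitude $n^{O(1)}$ and the same sign at every grid point [Frank and Tardos, 1987].

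**(T3) Cutting planes.** Let a convex set $\mathcal W\subseteq\mathbb R^D$ lie within distance $2^B$ of the origin and contain a ball of radius $2^{-B}$, where $B\ge D$. There is a polynomial-time procedure that proposes rational points $w$. Suppose each rejected proposal $w\notin\mathcal W$ is answered by a vector $v\ne0$ with $v\cdot w'\ge v\cdot w$ for all $w'\in\mathcal W$. Then there are $O(DB)$ rejections [Vaidya, 1996].

**(T4) Integer points.** In fixed dimension, polynomial time suffices to optimize a linear function over the integer points of a rational polytope [Lenstra, 1983] and to count those points [Barvinok, 1994].

## 4 Algorithms and analysis

In a convex model, if several queries return the same state, then every grid point in their convex hull has that state. We first study how much of one simplex can be settled in this way by few queries. We then apply the result to an unknown model with $m$ states.

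### 4.1 Covering the grid points of one simplex

**Problem 1 (Simplex Cover).**
INPUT: *A rational simplex $\sigma\subseteq[1,n]^d$ and an integer $1\le R\le n$.*
OUTPUT: *A small set of grid points of $\sigma$ whose convex hull contains all grid points of $\sigma$ if $R<L$, and all but $O(R^{2d+2})$ of them if $R\ge L$.*

Call a simplex *short* if its vertices are rational with $O(L)$ bits. Apply (T2) to the inequalities defining $\sigma$, intersect with $[1,n]^d$, and apply (T1). This gives $O(1)$ short simplices that together have exactly the grid points of $\sigma$. It therefore suffices to treat short simplices.

Let $\sigma$ be short, of dimension $e\ge1$, with barycentric coordinates $\lambda_0,\dots,\lambda_e$. A point of its affine hull belongs to $\sigma$ exactly when all these coordinates are nonnegative. By Cramer's rule, each coordinate of a grid point of $\sigma$ is either zero or in $[n^{-C},1]$, for a constant $C$.

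Put $\theta=1+1/d$. The *windows* are $\{0\}$ and the intervals $[\theta^j,\theta^{j+1})$, $j\in\mathbb Z$, that meet $[n^{-C},1]$. There are $O(L)$ windows. A *tube* is specified by leaving one coordinate free and prescribing a window for each of the others. It consists of the grid points of $\sigma$ that meet these prescriptions.

**Lemma 1.** *Every tube lies in the convex hull of $O(1)$ grid points of $\sigma$. They can be found in polynomial time.*

PROOF: Let $Z=\{z_0,\dots,z_k\}$ be affinely independent grid points of $\sigma$. Put $s_i=\max_Z\lambda_i-\min_Z\lambda_i$ and
$$\Pi(Z)=\{y\in\operatorname{aff}Z:\ \lambda_i(y)\ge d s_i\text{ for all }i\}.$$
This polytope has at most $2^{d+1}$ vertices. Write a vertex as $z_0+\sum_{j=1}^k t_j(z_j-z_0)$. It lies in the convex hull of the at most $2^d$ integer points obtained by rounding each $t_j$ up or down. Rounding changes $\lambda_i$ by at most $ds_i$, so all these points belong to $\sigma$. Thus $\Pi(Z)$ lies in the hull of $O(1)$ grid points of $\sigma$.

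It remains to cover a nonempty tube $T$ by $O(1)$ sets $\Pi(Z)$. We use the following consequence of the choice of $\theta$.

$(*)$ If the values of $\lambda_i$ on $Z\cup\{x\}$ lie in one window, then $\lambda_i(x)\ge ds_i$.

Let $\lambda_*$ be the free coordinate. Choose $z_0,z_1,\dots$ in turn, with $z_j$ minimizing $\lambda_*$ among the points of $T$ outside the affine hull of those already chosen. This stops after at most $d+1$ points. The values $h_j=\lambda_*(z_j)$ are nonnegative and nondecreasing.

For $x\in T$, take the least $j$ with $x\in\operatorname{aff}\{z_0,\dots,z_j\}$. The choice of $z_j$ gives $\lambda_*(x)\ge h_j$. If $\lambda_*(x)\ge dh_j$, then $x\in\Pi(\{z_0,\dots,z_j\})$. Indeed $s_*\le h_j$, and $(*)$ handles the other coordinates.

Otherwise $\lambda_*(x)\in[h_j,dh_j)$. Over all $j$, these intervals meet $O(1)$ windows. For each such window, let $T'$ be the set of points of $T$ whose free coordinate lies in it. If $T'$ is nonempty, choose an affine basis $Z\subseteq T'$. Then $T'\subseteq\Pi(Z)$ by $(*)$.

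The complement of an affine subspace is a union of at most $2d$ open halfspaces, so every choice can be made using (T4). ■

The *walls* are the intervals $[R^{-j},2R^{-j})$ for integers $j\ge1$. The idea of the algorithm is that a long line of grid points must visit a wall before it leaves the simplex.

---
**Algorithm 1** *Cover*$(\sigma,R)$

1. Replace $\sigma$ by $O(1)$ short simplices. Output any that is a single grid point. Apply Steps 2–4 to each one of positive dimension.
2. List the tubes in which some prescribed window meets $[1/(d+1),1]$.
3. If $R\ge L$ and the simplex has dimension $d$, keep only the tubes in which, in addition, the prescribed window of another coordinate meets a wall.
4. Output the points given by Lemma 1 for the listed tubes.
---

**Theorem 1.** *Algorithm Cover solves Problem 1 in polynomial time. It outputs $O(L^{d-1})$ points if $R<L$, and $O(L^{d-1}/\log R)$ points if $R\ge L$.*

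PROOF: Consider a short simplex $\sigma$ of dimension $e\ge1$. In Step 2, one coordinate is free, one has $O(1)$ possible windows, and $e-1$ have $O(L)$ possible windows. So $O(L^{e-1})$ tubes are listed. They contain every grid point of $\sigma$, because a largest barycentric coordinate is at least $1/(d+1)$. This settles the case $R<L$. It also settles the case $e<d$, since $\log R\le L$.

Now let $e=d$ and $R\ge L$. Only $O(L/\log R)$ windows meet a wall, so Step 3 keeps $O(L^{d-1}/\log R)$ tubes.

Call a grid point of $\sigma$ a *wall point* if one of its coordinates lies in a wall. That coordinate is below $2/R\le1/(d+1)$, so it is not a largest one. Leaving a third coordinate free shows that every wall point lies in a kept tube.

Call a grid point $x$ *deep* if $x\pm2Ru\in\sigma$ for some nonzero integer vector $u$. We claim that every deep point lies on a segment between wall points.

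Let $J\ge2R$ be the largest integer with $x+Ju\in\sigma$. Some $\lambda_i$ is negative at $x+(J+1)u$. Put $\delta=\lambda_i(x)-\lambda_i(x+u)>0$ and $\alpha=\lambda_i(x+Ju)\in[0,\delta)$. At the grid points $x+(J-1)u,\dots,x+u,x$, this coordinate takes the values
$$\alpha+\delta,\quad\alpha+2\delta,\quad\dots,\quad\alpha+J\delta.$$
The first is below $2\delta$, and the last lies in $[2R\delta,1]$. The interval $[2\delta,2R\delta)$ contains an integer power $w$ of $R$, and $w<1$. The first listed value that reaches $w$ is below $w+\delta<2w$, so it lies in a wall. Applying the same argument to $-u$ proves the claim.

Finally we count the points that are not deep. Divide the range of each coordinate into $\{0\}$ and $O(RL)$ intervals of ratio $1+1/(2R)$. Suppose distinct grid points $x,y$ fall in the same part in every coordinate. Then $2R|\lambda_i(y)-\lambda_i(x)|\le\lambda_i(x)$ for all $i$, so $x$ is deep with $u=y-x$. Hence at most $O((RL)^{d+1})=O(R^{2d+2})$ points are not deep. ■

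### 4.2 Landmark Discovery with m convex states

**Problem 2 (Polyhedral Landmark Discovery).**
INPUT: *Query access to a convex model $f:X\to\tau$, possibly with the promise that it is an envelope model.*
OUTPUT: *A polyhedral landmark for every pair of states.*

A *conjecture* is a list of rational simplices in $[1,n]^d$, each labelled by a member of $\tau$. They may overlap or leave gaps. A *counterexample* is a pair $(x,f(x))$ such that the grid point $x$ lies in no simplex, or lies in a simplex whose label differs from $f(x)$.

**Lemma 2.** *One can maintain a conjecture of at most $F$ simplices, revising it in polynomial time after each counterexample supplied, so that there are at most $K=O(m^2L)$ revisions. Here $F=O(m^{\lfloor d/2\rfloor+1})$ for convex models and $F=O(m^{\lceil d/2\rceil})$ for envelope models.*

PROOF: Consider a feasible finite system of inequalities $v\cdot w>0$ in $D$ unknowns, whose rows $v$ are integer vectors of length $O(n)$. By scaling, the system $v\cdot w\ge1$ is feasible too. Cramer's rule and Hadamard's inequality give it a solution of length $2^{O(DL)}$. A ball of radius $\Omega(1/n)$ about this solution satisfies the strict system. By (T3), we can make proposals so that a violated row can be supplied at most $O(D^2L)$ times.

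For a convex model, run one such procedure for each pair $a<b$. Its $d+1$ unknowns are the coefficients of a landmark for that pair. Let $h_{ab}$ be the current proposal, and put $h_{ba}=-h_{ab}$. Triangulate each polytope
$$P_a=\{x\in[1,n]^d:\ h_{ab}(x)\ge0\text{ for all }b\ne a\}$$
and label its simplices $a$. By (T1) there are $O(m^{\lfloor d/2\rfloor+1})$ simplices in all. A counterexample with $f(x)=b$ lies outside $P_b$ or inside some other $P_a$. In either case $h_{ba}(x)\le0$ for some $a\ne b$, which is a violated row for that pair. The total number of revisions is $O(m^2L)$.

For an envelope model, run a single procedure on the $m(d+1)$ coefficients of $\ell_1,\dots,\ell_m$. Its rows say that $\ell_{f(x)}(x)-\ell_a(x)>0$ for $a\ne f(x)$. Given a proposal, form
$$Q=\{(x,z):\ x\in[1,n]^d,\ \max_a\ell_a(x)\le z\le z_0\},$$
where $z_0$ exceeds every $\ell_a$ on the box. This polytope has dimension $d+1$ and $O(m)$ facets, so it has a triangulation with $O(m^{\lceil d/2\rceil})$ simplices.

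Take the $d$-dimensional faces of the triangulation that lie in the graph of some $\ell_a$. Project each to the box and label it by one such $a$. These simplices cover the box. A counterexample therefore has $\ell_a(x)\ge\ell_{f(x)}(x)$ for some $a\ne f(x)$, which is a violated row. Again there are $O(m^2L)$ revisions. ■

We may take $K\ge L$. Let $I_a$ be the convex hull of the queried points with answer $a$. Let $U$ be the set of *undecided* grid points, those in no $I_a$.

The algorithm works in rounds. In each round it chooses a set $S_\sigma$ for every simplex $\sigma$ of the conjecture. A *spot check* draws $u$ uniformly from $U$, as $U$ stood at the start of the round, and proceeds as follows.

- If $u$ lies in no simplex, query $u$. The check *fails*.
- Otherwise let $\sigma$ be the first simplex containing $u$. If $u\notin\operatorname{conv}S_\sigma$, the check passes without a query.
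- If $u\in\operatorname{conv}S_\sigma$, use a fixed rule to choose at most $d+1$ points of $S_\sigma$ whose hull contains $u$. Query them. The check *fails* if some answer differs from the label of $\sigma$.

Every failed check supplies a counterexample. To *abort* a round is to revise the conjecture using one such counterexample and begin a new round. Set
$$\varepsilon=L^{-1/2},\qquad k=\lceil3\sqrt L\,\ln(2K)\rceil.$$

---
**Algorithm 2** *Poly-LD*

1. If $|U|\le F$, query all of $U$. For each pair $a,b$, output an affine function positive on $I_a$ and negative on $I_b$, and stop.
2. Put $R=\lfloor(|U|/F)^{1/(2d+3)}\rfloor$. For each simplex of the conjecture, let $S_\sigma=\textit{Cover}(\sigma,R)$.
3. Run $L$ independent spot checks. If any fails, abort.
4. Run $k$ more. If more than $2\varepsilon k$ of them fail, abort.
5. *Commit*: query every point of every $S_\sigma$, whatever the answers. Begin a new round at Step 1.
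---

**Theorem 2.** *For fixed $d\ge3$, Algorithm Poly-LD solves Problem 2 without error, in expected time polynomial in $m$ and $\log n$. Its expected number of queries is $O(m^{\lfloor d/2\rfloor+1}\log^{d-1}n)$ for convex models, and $O(m^{\lceil d/2\rceil}\log^{d-1}n)$ under the promise of an envelope model.*

PROOF: *Correctness.* We always have $I_a\subseteq\operatorname{conv}A_a$. Hence the sets $I_a$ are disjoint, and every grid point of $I_a$ has state $a$. At termination they cover $X$, so $A_a\subseteq I_a$. The output functions are therefore landmarks.

*Progress in a commit.* Condition on the history before a round, and let $\beta$ be the probability that one spot check fails in that round. By Theorem 1, the number of points that pass without a query is zero if $R<L$. If $R\ge L$, it is at most
$$O(FR^{2d+2})=O(|U|/R)\le\varepsilon|U|.$$
A commit decides every other point whose check would pass. So it leaves at most $(\beta+\varepsilon)|U|$ points undecided.

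Call a commit *useful* if $\beta\le4\varepsilon$, and *wasted* otherwise. A useful commit multiplies $|U|$ by at most $5\varepsilon\le L^{-1/4}$. Put
$$z=\log(|U|/F),\qquad s=\tfrac14\log L.$$
Every round that gets past Step 1 starts with $0<z\le dL$. The value $z$ never increases, and a useful commit lowers it by at least $s\ge1$. Thus, for each integer $0\le j\le dL$, at most one useful commit occurs in a round that starts with $z\in[js,(j+1)s)$.

*The number of rounds.* At most $K$ rounds abort. If $\beta>4\varepsilon$, the Chernoff bound shows that Step 4 is passed with probability at most $e^{-\varepsilon k/2}\le1/(2K)$. In every round, the conditional probability of a wasted commit is therefore at most $1/K$ times that of an abort. Summing over rounds, the expected number of wasted commits is at most 1. So there are $O(L)$ commits and $O(K)$ rounds in expectation.

*The cost of spot checks.* Step 3 makes $O(KL)$ expected queries in total. Step 4 makes $O(k)$ queries and ends in an abort or a commit.

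If $\beta\le\varepsilon$, the Chernoff bound gives probability at most $e^{-\varepsilon k/3}\le1/(2K)$ of aborting at Step 4. If $\beta>\varepsilon$, that step is reached with probability at most $(1-\varepsilon)^L\le e^{-\sqrt L}$. Either way, the round aborts at Step 4 with probability $O(1/L)$. Since $m\le n^d$, we have $k=O(L^{3/2})$. These aborts therefore cost $O(KL)$ expected queries in total.

In the rounds that commit, Step 4 costs $O(Lk)=O(L^{3/2}\log K)=O(KL)$ in expectation, because $K\ge L$.

*The cost of commits.* Every commit makes $O(FL^{d-1})$ queries. This bounds the expected total for wasted commits. It also bounds the total for the $O(1)$ useful commits with $j<4(2d+3)$.

For larger $j$ we have $R\ge L$ and $\log R=\Omega(js)$. By Theorem 1, the remaining useful commits together cost
$$O\!\left(FL^{d-1}\sum_{j=1}^{dL}\frac1{js}\right)
=O\!\left(FL^{d-1}\,\frac{\log L}{s}\right)=O(FL^{d-1}).$$

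Step 1 adds at most $F$ queries. The expected total is
$$O(KL+FL^{d-1})=O(m^2L^2+FL^{d-1}).$$
For $d\ge3$, Lemma 2 now gives both stated bounds.

*Running time.* The polytopes $I_a$ are disjoint, so (T4) counts the points of $U$ in any box. Repeated bisection then samples from $U$. The remaining operations are those of Theorem 1 and Lemma 2, together with linear programming. A round thus takes expected time polynomial in $m$, $L$ and the number of earlier rounds.

Every round with $\beta>4\varepsilon$ aborts with probability at least $1/2$. Hence the number of rounds has an exponential tail beyond $O(K)$, and the expected total time is polynomial. ■

### 4.3 A lower bound

An unused target distinction can hide at any vertex of the hull of a state. We construct envelope models with many such vertices. The following lemma uses the averaging method of Veselov [1984] and Chirkov [1996], as described in [Zolotykh, 2006]. We prove the uniform version that we need.

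For a prime $q$, choose $\alpha_0,\dots,\alpha_{d-1}$ independently and uniformly from $\{0,\dots,q-1\}$. Define
$$\psi(y)=\Bigl(y_1,\dots,y_{d-1},\ \frac{\alpha_0+\sum_{i=1}^{d-1}\alpha_i y_i+y_d}{q}\Bigr),
\qquad\Lambda=\psi^{-1}(\mathbb Z^d)\subseteq\mathbb Z^d.$$
An integer point belongs to $\Lambda$ with probability $1/q$. Two integer points that differ modulo $q$ both belong to it with probability at most $1/q^2$. Distances below are in the maximum norm.

**Lemma 3.** *There is a constant $C_1$ with the following property. Let $N$ be a nonsingular integer $d\times d$ matrix with entries of magnitude at most $H$, where $H\ge2$. Let $p\in\mathbb Z^d$ and $\mathcal C=\{y:N(y-p)\ge0\}$. If $q\ge H^{C_1}$, the expected number of vertices of $\operatorname{conv}(\mathcal C\cap\Lambda)$ within distance $q^{3/4}$ of $p$ is $\Omega(\log^{d-1}q)$.*

PROOF: Use the coordinates $z=N(y-p)$, and put $\Delta=|\det N|\le H^{O(1)}$. The lattice $\Gamma=N\mathbb Z^d$ has index $\Delta$ in $\mathbb Z^d$ and contains $\Delta\mathbb Z^d$. A half-open box with sides $\Delta b_1,\dots,\Delta b_d$, for positive integers $b_i$, therefore contains exactly $\Delta^{d-1}\prod_i b_i$ points of $\Gamma$.

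Let $r$ be the largest integer with $(2d)^d\Delta^{d-1}2^r\le q/2$. For large $C_1$ we have $r\ge\frac12\log q$. There are $\Omega(r^{d-1})$ vectors of nonnegative integers $(k_1,\dots,k_d)$ with sum $r$ and all entries at most $2r/3$. The corresponding boxes
$$\prod_i[\Delta2^{k_i},\,2\Delta2^{k_i})$$
are disjoint, and each contains $\Delta^{d-1}2^r=\Omega(q)$ points of $\Gamma$.

Fix one such point $z$. The simplex
$$T_z=\Bigl\{z'\ge0:\ \sum_i z_i'/z_i\le d\Bigr\}$$
contains $z$ and lies in $\prod_i[0,2d\Delta2^{k_i})$. So it has at most $q/2$ points of $\Gamma$. In the original coordinates, these points lie within $H^{O(1)}q^{2/3}\le q^{3/4}$ of $p$. They are therefore distinct modulo $q$.

With probability at least $1/q-(q/2)/q^2=1/(2q)$, the point corresponding to $z$ is the only one of them in $\Lambda$. It is then the unique minimizer of $\sum_i z_i'/z_i$ over $\mathcal C\cap\Lambda$, and hence a vertex. Summing over $z$ proves the lemma. ■

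**Theorem 3.** *For fixed $d\ge3$ there is $c>0$ such that, whenever $3\le m\le n^c$, some envelope model $f_0$ has the following property. Any randomized algorithm that decides whether an envelope model equals $f_0$, with success probability at least $2/3$, makes $\Omega(m^{\lceil d/2\rceil}\log^{d-1}n)$ expected queries on $f_0$.*

PROOF: Put $H=2m^{d+1}$, and choose a prime $q$ between $n/(4(d+1)H)$ and $n/(2(d+1)H)$. For small enough $c$,
$$q\ge\max\{\sqrt n,\ H^{C_1},\ (2dH)^4\}.$$
The map $\psi$ sends $\Lambda\cap[1,2qH]^d$ into $X$. We first construct an envelope model that omits state $m$ and whose states have $\Omega(m^{\lceil d/2\rceil}\log^{d-1}n)$ hull vertices in total.

Suppose $m\le d+1$. Give $x$ state 1 if $(\psi^{-1}x)_d\ge1$, and state 2 otherwise. Apply Lemma 3 with $N$ the identity and $p=\mathbf1$, the all-ones vector. State 1 is contained in $\psi(\mathcal C\cap\Lambda)$, and it contains the images of the vertices counted there. Those images are thus vertices of its hull. Since $m$ is bounded, some choice of $\Lambda$ gives the required number.

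Suppose $m\ge d+2$. For $a=1,\dots,m-1$, let
$$g_a(y)=\sum_{i=1}^d y_i a^i-a^{d+1}.$$
Consider the $(d+1)$-element subsets $T$ of $\{1,\dots,m-1\}$ made of $\lceil d/2\rceil$ disjoint pairs of consecutive integers, together with the element 1 when $d$ is even. There are $\Omega(m^{\lceil d/2\rceil})$ of them. Write
$$\prod_{b\in T}(a-b)=a^{d+1}-\sum_{i=1}^d p_{T,i}\,a^i+\kappa_T.$$
This product is zero for $a\in T$ and at least 1 for every other positive integer $a$. At the integer point $p_T$, the functions indexed by $T$ therefore tie, and they exceed all the others by at least 1. In particular the points $p_T$ are distinct. Their coordinates have magnitude at most $H/2$.

Put $G_a(y)=g_a(y/q-H\mathbf1)$. Let $f_0(x)$ be the least index maximizing $G_a(\psi^{-1}x)$. For each $T$, take $a=\min T$ and
$$\mathcal C_T=\{y:\ G_a(y)\ge G_b(y)\text{ for all }b\in T\}.$$
This cone has apex $q(p_T+H\mathbf1)$. Its matrix has entries $a^i-b^i$, for $b\in T\setminus\{a\}$, and is nonsingular by the Vandermonde determinant. So Lemma 3 applies to it.

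The state $A_a$ is contained in $\psi(\mathcal C_T\cap\Lambda)$. Within distance $q^{3/4}$ of the apex, every difference $G_a-G_b$ changes by at most $dHq^{-1/4}<1$. This neighbourhood also lies in $[1,2qH]^d$. Hence the vertices counted by Lemma 3 map into $A_a$, and they are vertices of its hull. The neighbourhoods for different $T$ are disjoint. Summing expectations shows that some choice of $\Lambda$ gives the required number of vertices.

In either case, represent $f_0$ by affine functions $\ell_a$ with a unique maximizer at every grid point. Let $v$ be a hull vertex of a state $A_a$. Choose an affine function $\phi$ that is positive at $v$ and negative on $A_a\setminus\{v\}$. Set $\ell_m=\ell_a+\eta\phi$. For small $\eta>0$, this gives an envelope model $f_v$ that differs from $f_0$ only at $v$.

With the same random choices, the algorithm behaves identically on $f_0$ and $f_v$ unless it queries $v$. Its acceptance probabilities on the two models differ by at least $1/3$. So on $f_0$ it queries each such $v$ with probability at least $1/3$. Summing over $v$ completes the proof. ■

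**Corollary 3.1.** *Let $d\ge3$ be fixed and $3\le m\le n^c$. The randomized query complexity of Problem 2 is $\Theta(m^{\lceil d/2\rceil}\log^{d-1}n)$ for envelope models. For odd $d$, the same holds for all convex models. For every fixed $d\ge3$ and fixed $m\ge3$, the complexity for convex models is $\Theta(\log^{d-1}n)$.*

### 4.4 Discussion

The algorithm avoids paying for a complete check after each revision. While many points are undecided, Theorem 1 makes a commit cheap. The costs form a harmonic series, which alone would lose a factor $\log\log n$. The spot checks let a commit divide $|U|$ by a power of $\log n$, and this recovers exactly that factor.

Convexity cannot be replaced by the assumption that the states are large and polyhedral. Let one state consist of the points with $x_1\le\lfloor n/2\rfloor$, together with at most one point of the next layer. It is the set of grid points of a polytope with $O(1)$ facets, and both it and its complement fill about half of $X$. The last paragraph of the proof of Theorem 3 shows that exact recovery needs $\Omega(n^{d-1})$ queries.

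Our assumption and that of Sanghi *et al.* are incomparable. They permit a state to be a nonconvex union of large boxes. We require convexity but permit any size and orientation.

## 5 Related Work

The closest work on convex partitions is by Goldberg and Marmolejo-Cossío [2018]. In fixed dimension they learn a partition of a simplex to within distance $\epsilon$, using a number of queries polynomial in $m$ and $\log(1/\epsilon)$. Their queries range over real points. Hopkins *et al.* [2020] label a finite set by a halfspace, also using queries outside that set. Black and So [2026] recover nearest-neighbor maps from queries anywhere in a compact domain that contains the hidden points. Black *et al.* [2026] give query bounds for exactly recovering labels defined by axis-aligned boxes.

With two states, Problem 2 is the learning of a threshold function on a grid [Hegedüs, 1994; Zolotykh and Shevchenko, 1995; Zolotykh, 2013]. There the worst-case certificate has size $\Theta(\log^{d-2}n)$ [Chirkov and Zolotykh, 2016]. Our lower bound needs a third state, and we make no optimality claim for two.

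The classical method in that literature tests a conjecture by querying all its hull vertices. Combined with Lemma 2, it gives $O(KFL^{d-1})$ queries for our problem. General halving arguments [Hegedüs, 1995] save a logarithm of the certificate size, which for fixed $m$ still leaves $\log^d n/\log\log n$. We know of no earlier tight bound for three or more convex states on the grid.

Several ingredients come from earlier work. Dividing slack coordinates into geometric ranges and reflecting lattice points is due to Shevchenko [1981] and Hayes and Larman [1983]. The case $R<L$ of Theorem 1 recovers the bound of Cook *et al.* [1992] on vertices of integer hulls. Lemma 2 follows the use of cutting planes for learning by Maass and Turán [1994]. Testing conjectures by sampling goes back to Angluin [1988], and Kane *et al.* [2017] measure progress by the fraction of labels that can be inferred. Theorem 3 combines the averaging method credited in Section 4.3 with the classical cyclic polytope construction. The ingredients contributed here are the cover of a tube by a bounded number of points, the wall argument, and the schedule of spot checks and commits.

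## 6 Conclusions and Future Work

In fixed dimension $d\ge3$, a black box with a bounded number of convex states can be converted into an exact qualitative model in polylogarithmic expected time. No separation between landmarks is needed. For $3\le m\le n^c$, our query bound is optimal in both $m$ and $n$ for envelope models, and for all convex models in odd dimension.

Two cases are not settled here. For general convex models in even dimension, our bounds differ by a factor $m$. A version of Lemma 2 with $O(m^{d/2})$ simplices would close this gap. In the plane, the spot checks dominate the cost, and our analysis does not give an optimal bound. It would also be useful to know whether a deterministic algorithm can match Theorem 2.

## References

[Angluin, 1988] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[Barvinok, 1994] A. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Mathematics of Operations Research*, 19:769–779, 1994.

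[Black and So, 2026] H. Black and G. So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352, 2026.

[Black *et al.*, 2026] H. Black, A. Mazumdar, B. Saha and G. So. Query complexity of learning axis-aligned partitions. arXiv:2610.35495, 2026.

[Chirkov, 1996] A. Yu. Chirkov. On the lower bound for the number of vertices of convex hull of integer and partially integer points of a polyhedron. *Discrete Analysis and Operations Research*, 3(2):80–89, 1996.

[Chirkov and Zolotykh, 2016] A. Yu. Chirkov and N. Yu. Zolotykh. On the number of irreducible points in polyhedra. *Graphs and Combinatorics*, 32, 2016. arXiv:1306.4289.

[Clarkson, 1988] K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, 17:830–847, 1988.

[Cook *et al.*, 1992] W. Cook, M. Hartmann, R. Kannan and C. McDiarmid. On integer points in polyhedra. *Combinatorica*, 12:27–37, 1992.

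[Forbus, 1984] K. D. Forbus. Qualitative process theory. *Artificial Intelligence*, 24:85–168, 1984.

[Frank and Tardos, 1987] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[Goldberg and Marmolejo-Cossío, 2018] P. W. Goldberg and F. J. Marmolejo-Cossío. Learning convex partitions and computing game-theoretic equilibria from best response queries. arXiv:1807.06170, 2018.

[Hayes and Larman, 1983] A. Hayes and D. Larman. The vertices of the knapsack polytope. *Discrete Applied Mathematics*, 6:135–138, 1983.

[Hegedüs, 1994] T. Hegedüs. Geometrical concept learning and convex polytopes. In *Proceedings of COLT*, 228–236, 1994.

[Hegedüs, 1995] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT*, 108–117, 1995.

[Hopkins *et al.*, 2020] M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. arXiv:2004.11380, 2020.

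[Kane *et al.*, 2017] D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. arXiv:1704.03564, 2017.

[Lenstra, 1983] H. W. Lenstra. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.

[Maass and Turán, 1994] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press, 1994.

[Sachenbacher and Struss, 2001] M. Sachenbacher and P. Struss. AQUA: a framework for automated qualitative abstraction. In *Proceedings of the 15th International Workshop on Qualitative Reasoning*, 2001.

[Sanghi *et al.*, 2005] M. Sanghi, P. Paritosh and R. Thomas. Sub-linear algorithms for landmark discovery from black box models. In *Proceedings of the 19th International Workshop on Qualitative Reasoning*, 2005.

[Shevchenko, 1981] V. N. Shevchenko. On the number of extreme points in integer programming. *Kibernetika*, (2):133–134, 1981.

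[Vaidya, 1996] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

[Veselov, 1984] S. I. Veselov. A lower bound for the mean number of irreducible and extreme points in two discrete programming problems. VINITI manuscript 619–84, 1984.

[Zolotykh, 2006] N. Yu. Zolotykh. On the number of vertices in integer linear programming problems. arXiv:math/0611356, 2006.

[Zolotykh, 2013] N. Yu. Zolotykh. *Deciphering Threshold and Related Functions*. Doctoral dissertation, in Russian, 2013.

[Zolotykh and Shevchenko, 1995] N. Yu. Zolotykh and V. N. Shevchenko. Deciphering of threshold functions of $k$-valued logic. *Discrete Analysis and Operations Research*, 2(3):18–23, 1995.
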